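\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Z{\mathbb{Z}}
\def\gC{\mathcal{C}}\def\gD{\mathcal{D}}\def\gF{\mathcal{F}}\def\gL{\mathcal{L}}
\def\gU{\mathcal{U}}\def\gX{\mathcal{X}}\def\gZ{\mathcal{Z}}
\def\KL{\mathrm{KL}}\def\kl{\mathrm{kl}}\def\Wass{\mathrm{W}}
\def\ps{\mathsf{s}}\def\pn{\mathsf{n}}

\title{Sharp Thresholds for Nash Equilibria of Neural Networks in\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (WDRO) and its statistically robust variant are games between a learner and an adversary. A Stackelberg equilibrium exists for neural networks, but the known Nash equilibrium theorem requires a loss that is convex in the parameters. We determine what replaces it for ReLU networks. For $n$ samples in dimension $d$ and every $\ell_q$ transport cost, an approximate pure Nash equilibrium exists once the network has about $nd$ parameters. This threshold is sharp up to a factor $d^{o(1)}$. For every finite $q$, about $n$ parameters already attain the optimal robust loss if the adversary has to move first. The factor $d$ in the law of robustness is therefore caused by the order of play. For $\ell_\infty$ we construct samples from progression-free sets that require $nd^{1-o(1)}$ parameters in either order of play. Finally, we characterize all pairs of curves that the Stackelberg and Nash values can trace in high dimension as functions of the network size.
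\end{abstract}

\section{Introduction}

Robust training is usually posed as a game. The learner chooses a model $F$, and the adversary chooses a distribution $Q$ from an ambiguity set $\gU(\gD_n)$ around the empirical distribution. The two orders of play give two values,
\begin{equation}\label{eq:two}
\min_F\ \sup_{Q\in\gU(\gD_n)}\E_Q[L(F,z)]\ \ \ge\ \ \sup_{Q\in\gU(\gD_n)}\ \min_F\ \E_Q[L(F,z)].
\end{equation}
The left side is the objective of robust training. The right side is the best lower bound that a fixed distribution of adversarial examples can certify. It is also the loss of the best randomized model. A pure Nash equilibrium requires the two sides to agree.

Liu, Wang, Zhu, Miao and Gao \citep{liu} introduced statistically robust WDRO (SR-WDRO), in which a Wasserstein perturbation is followed by a Kullback--Leibler perturbation. They proved that the game has a Stackelberg equilibrium for compact parameter sets, and that (\ref{eq:two}) is an equality when the loss is convex in the parameters. The second result excludes the neural networks for which the method was designed.

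The size of the gap in (\ref{eq:two}) matters. When it is small, randomization does not help the learner, and one attack certifies that a model is nearly optimal. When it is large, the learner can overfit the attack: every fixed distribution of adversarial examples is fitted by some network, although no network is robust.

This paper determines how the gap depends on the number $P$ of parameters. The contributions are as follows, with factors $d^{o(1)}$ suppressed.
\begin{itemize}
\item For every sample and every $\ell_q$ cost, an approximate pure Nash equilibrium exists when $P\ge nd$. The classes need not be separated (Theorem \ref{thm:exist}).
\item For every finite $q$, the right side of (\ref{eq:two}) reaches the optimum over all measurable models already at $P=n$ (Theorem \ref{thm:exist}).
\item For every $q\in[1,\infty]$ there are samples with a constant gap throughout $n\ll P\ll nd$ (Theorem \ref{thm:gap}). Random samples suffice for finite $q$. For $q=\infty$ we use Ruzsa--Szemer\'edi graphs.
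\item Three simple conditions characterize all possible pairs of limiting loss curves (Theorem \ref{thm:profile}). In particular, the size needed to guarantee an $\eta$-equilibrium at some scale, regardless of $n$, is $d^{\Theta(1/\eta)}$ (Corollary \ref{cor:scale}).
\end{itemize}

\section{Related Works}

\textbf{Equilibria of robust games.}
Nash equilibria are known for convex model classes \citep{bose,liu} and for the class of all measurable binary classifiers \citep{pydi}. For general parametric classes, the known results give Stackelberg equilibria \citep{gaoliuyu,liu}, mixed equilibria \citep{meunier} or stationary points \citep{cheng}. Pure equilibria can fail for the $0$--$1$ loss with a regularized adversary \citep{pinot}. Approximate pure equilibria have been obtained by folding a mixture into a larger network \citep{arora,gidel}. Our Theorem \ref{thm:price} uses this idea and the classical sampling argument \citep{lipton}, and we claim no novelty for its proof. To our knowledge, sharp size thresholds for the equilibrium were not known. Recent bagging results \citep{montasser,hanneke} concern the sample and oracle complexity of robust learning.

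\textbf{Size of robust networks.}
The law of robustness \citep{bln,bubeck} says that about $nd$ bounded parameters are needed to fit noisy isoperimetric data with a bounded Euclidean Lipschitz constant. Our Stackelberg lower bound for finite $q$ follows the concentration and counting method of Bubeck and Sellke. A VC dimension bound $\Omega(nd)$ is known for $\ell_2$-robust interpolation \citep{gaocai}. Separated samples can be robustly memorized with about $nd$ parameters \citep{li,yu}, and with fewer when the radius is much smaller than the separation \citep{kim}. These works treat only the left side of (\ref{eq:two}). The contrast between fixed and adaptive inputs is familiar from sketching \citep{hardt}. Our $\ell_\infty$ construction embeds the equality and index problems of communication complexity \citep{kn} in the graphs of Ruzsa and Szemer\'edi \citep{rs}.

\section{Preliminaries}

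\textbf{Notations.}
Fix $q\in[1,\infty]$ and write $\|\cdot\|$ for the $\ell_q$ norm. Let $\gX$ be its unit ball in $\R^d$, $d\ge3$, and let $\gZ=\gX\times\{\pm1\}$. The loss is the cross-entropy
\[
L(F,(x,y))=\ell(yF(x)),\qquad \ell(t)=\log(1+e^{-t}).
\]
The function $\ell$ is convex, decreasing and $1$-Lipschitz, and $\ell(t)+\ell(-t)\ge2\log2$. We write $h$ for the binary entropy, $\kl$ for the binary relative entropy, and $\sigma(t)=\max(t,0)$.

\begin{defi}[SR-WDRO \citep{liu}]
Let $p\in[1,\infty)$, $\varepsilon\in(0,1]$ and $\gamma\in[0,\log2)$. Let $\Wass_p$ be the Wasserstein distance for the cost $\|x-x'\|$, with changes of label forbidden. For a distribution $\gD$ on $\gZ$, put
\[
\gU(\gD)=\{Q:\ \exists Q',\ \Wass_p(\gD,Q')\le\varepsilon,\ \KL(Q',Q)\le\gamma\},\qquad
\gL(F)=\sup_{Q\in\gU(\gD)}\E_Q[L(F,z)].
\]
\end{defi}

The case $\gamma=0$ is ordinary WDRO. The set $\gU(\gD)$ is convex because $\Wass_p^p$ and $\KL$ are jointly convex. It contains the distribution obtained by flipping each label with probability $1-e^{-\gamma}$. Hence $\gL(F)\ge v_\gamma:=h(e^{-\gamma})$ for all $F$. For $\gamma\ge\log2$ the adversary could make the labels uniform, and the game would be trivial.

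\begin{defi}[Networks]
In a ReLU network, each hidden unit applies $\sigma$ to an affine function of the inputs and of earlier units, and the output is affine. Its size is the number of nonzero coefficients, including biases. For $P\ge2$, let $\gF_P$ be the set of functions computed with size at most $P$, coefficients in $[-P,P]$, and depth at most $(\log_2P)^2$.
\end{defi}

\begin{defi}[Values]
The Stackelberg value, the Nash value and the optimal robust loss are
\[
S(P)=\min_{F\in\gF_P}\gL(F),\qquad N(P)=\sup_{Q\in\gU(\gD)}\min_{F\in\gF_P}\E_Q[L(F,z)],\qquad V=\inf_{F\ \mathrm{bounded\ Borel}}\gL(F).
\]
A pair $(F,Q)\in\gF_P\times\gU(\gD)$ is an $\eta$-Nash equilibrium if $\gL(F)-\min_{F'\in\gF_P}\E_Q[L(F',z)]\le\eta$.
\end{defi}

The minima exist because $\gF_P$ is compact in the supremum norm. An $\eta$-Nash equilibrium exists for every $\eta>S(P)-N(P)$ and for no $\eta<S(P)-N(P)$.

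\section{Nash Equilibrium and Stackelberg Equilibrium for Neural Networks}

Section \ref{sec:upper} gives upper bounds that hold for all data. Section \ref{sec:lower} shows that equilibrium can fail below $nd$ parameters, and Section \ref{sec:profile} gives the full characterization. All proofs are in the Appendix.

\subsection{Existence of equilibrium}\label{sec:upper}

Moving first costs the learner at most a factor of about $d$ in size.

\begin{theorem}[Price of moving first]\label{thm:price}
There is an absolute constant $C$ such that for every distribution $\gD$, every $P\ge d$ and every $\eta\in(0,\frac12]$, we have $v_\gamma\le V\le N(P)\le S(P)\le\log2$ and
\[
S(P')\le N(P)+\eta\qquad\text{whenever }P'\ge dP\,(\eta^{-1}\log P)^C.
\]
\end{theorem}

This compares two different sizes, so it does not by itself give an equilibrium at a prescribed size. The next result does.

\begin{theorem}[Equilibrium of large networks]\label{thm:exist}
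Let $\gD=\gD_n$ be the empirical distribution of any $n\ge d$ labeled points, and let $\eta\in(0,\frac12]$. Put $\Lambda=\big(\frac{p\log n}{\eta\varepsilon}\big)^C$, where $C$ is a sufficiently large constant depending only on $q$.
\begin{enumerate}[(a)]
\item If $P\ge nd\Lambda$, then $S(P)<V+\eta$. In particular, an $\eta$-Nash equilibrium exists.
\item If $q<\infty$ and $P\ge n\Lambda$, then $N(P)<V+\eta$.
\end{enumerate}
\end{theorem}

Part (b) is proved by constructing a random network of size about $n$ that is nearly optimal against an adversary who knows its law but not its realization.

\subsection{Failure of equilibrium}\label{sec:lower}

From now on $d\to\infty$, while $q$, $\gamma$ and an exponent $\nu>1$ are fixed.

\begin{theorem}[The threshold $nd$ is sharp]\label{thm:gap}
Fix $p\ge1$. There are samples of size $n=d^{\nu+o(1)}$ such that the following holds for every $\alpha\in(\nu,\nu+1)$.
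\begin{enumerate}[(a)]
\item If $q<\infty$ and $\varepsilon=1/\log d$, then $S(d^\alpha)\to\log2$ and $N(d^\alpha)\to v_\gamma$. Uniform points of $\{\pm d^{-1/q}\}^d$ with independent uniform labels work with probability tending to one.
\item If $q=\infty$, $\varepsilon=\frac12$ and $\gamma<\kl(2^{-p-1},\frac12)$, then $S(d^\alpha)\to\log2$ and $\limsup N(d^\alpha)\le h(\bar e)<\log2$. Here $\bar e\in[2^{-p-1},\frac12)$ solves $\kl(2^{-p-1},\bar e)=\gamma$.
\end{enumerate}
\end{theorem}

The gap in (a) is the largest possible. Since $\kl(\frac14,\frac12)>0.13$, part (b) covers the choices $q=\infty$, $p=1$, $\gamma=0.1$ made in the experiments of \citep{liu}. The gap does not depend on sparse or deep architectures.

\begin{prop}[One hidden layer]\label{prop:dense}
For $q=2$, Theorem \ref{thm:gap}(a) remains true if $\gF_{d^\alpha}$ is replaced by the fully connected networks with one hidden layer of width $\lceil d^{\alpha-1}\rceil$, coefficients in $[-d,d]$, and output clipped to $[-\lambda,\lambda]$ for a trainable $\lambda\le d$.
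\end{prop}

\begin{remark}[Overfitting]
The labels in Theorem \ref{thm:gap}(a) are noise, so every model has test loss at least $\log2$. The robust training loss reports this correctly up to about $nd$ parameters. The training loss under any fixed member of the ambiguity set can be driven down to $v_\gamma$ with about $n$ parameters. In between, it is the adaptivity of the adversary that prevents memorization.
\end{remark}

\subsection{Characterization of the loss curves}\label{sec:profile}

A \emph{sequence of games} specifies, for each large $d$, a sample of size at most $d^\nu$ and parameters $p,\varepsilon$ with $p/\varepsilon=d^{o(1)}$. Let $\ps,\pn$ be nonincreasing right-continuous functions on $(1,\infty)$. The sequence has \emph{profile} $(\ps,\pn)$ if
\[
S(d^\alpha)\to\ps(\alpha)\qquad\text{and}\qquad N(d^\alpha)\to\pn(\alpha)
\]
at the continuity points of the respective limits. By Helly's selection theorem, every sequence has a subsequence with a profile.

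\begin{theorem}[All profiles]\label{thm:profile}
A pair $(\ps,\pn)$ is the profile of a sequence of games if and only if
\begin{enumerate}[i)]
\item $v_\gamma\le\pn\le\ps\le\log2$;
\item $\ps(\alpha+1)\le\pn(\alpha)$ for all $\alpha>1$;
\item for $q<\infty$, $\pn$ is constant on $[\nu,\infty)$; for $q=\infty$, $\ps$ is constant on $[\nu+1,\infty)$.
\end{enumerate}
Each such pair is realized with $\varepsilon=1/\log d$ and any fixed $p$ when $q<\infty$, and with $\varepsilon=\frac12$ and $p=\log d$ when $q=\infty$.
\end{theorem}

Thus, on the polynomial scale, Theorems \ref{thm:price} and \ref{thm:exist} are the only general constraints on the two values. Among the $\ell_q$ norms, $\ell_\infty$ is the only one for which a fixed attack can force polynomially more than $n$ parameters.

\begin{cor}[Equilibrium at some scale]\label{cor:scale}
Fix $\alpha_0>1$ and an integer $J\ge1$, and put $\eta=(\log2-v_\gamma)/J$. For arbitrary distributions $\gD$, some size $P\in[d^{\alpha_0},d^{\alpha_0+J-1+o(1)}]$ satisfies $S(P)-N(P)\le\eta+o(1)$. For a suitable sequence of games, $S(P)-N(P)=\eta+o(1)$ throughout this range.
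\end{cor}

\section{Hard Samples for $\ell_\infty$ Perturbations}\label{sec:cube}

The random sample of Theorem \ref{thm:gap}(a) is easy for $q=\infty$, since $O(\log n)$ coordinates identify each point robustly. We need a sample in which each point is separated from many neighbors, each by a different single coordinate.

The points will lie in $\{-1,0,1\}^d$. Two points \emph{conflict} if they have opposite nonzero entries in some coordinate. A vector $u\in\{\pm1\}^d$ \emph{completes} $x$ if it agrees with all nonzero entries of $x$. In that case $\|x-u/2\|_\infty=\frac12$. Two points have a common completion exactly when they do not conflict.

Let $m$ and $n\ge2m$ be powers of two. Let $B\subset\{1,\dots,m/2-1\}$ contain no three-term arithmetic progression. By Behrend's theorem \citep{behrend}, such sets exist with $|B|\ge me^{-O(\sqrt{\log m})}$. Split $B$ into disjoint sets $B_1,B_2$ of sizes $\Delta_1,\Delta_2$.

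\textbf{The graph.}
There are $n/(2m)$ blocks. Each has $m$ positive points $i\in\Z_m$ and $m$ negative points $j\in\Z_m$. In each block, for $w\in\Z_m$ and $t\in B$, an edge with \emph{cell} $w$ joins $i=w+t$ to $j=w+2t$. It is an \emph{index edge} if $t\in B_1$ and an \emph{equality edge} if $t\in B_2$. The edges at a given point have distinct cells. Moreover,
\begin{equation}\label{eq:induced}
\text{the two endpoints of an edge have no cell in common except the cell of that edge.}
\end{equation}
Indeed, if $j-i=t$ and $i-t'=j-2t''$ with $t,t',t''\in B$, then $t+t'=2t''$ modulo $m$. Both sides are less than $m$, so $t=t'=t''$.

\textbf{The points.}
Each edge $e$ receives an independent uniform sign $\omega_e$. The coordinates are divided into the following fields, and unspecified entries are $0$.
\begin{itemize}
\item \emph{Addresses.} Every point writes its block number in binary, using $\pm1$. A positive point writes $i$ in a second field, and a negative point writes $j$ in a third. All points may also carry a common $\pm1$ tag of constant length.
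\item \emph{Guard.} This field has $m$ coordinates. The negative point $j$ has $-1$ in position $j$. The positive point $i$ has $+1$ in all positions outside $i+B$.
\item \emph{Cells.} Each $w\in\Z_m$ has two coordinates. The endpoints of an edge $e$ fill its cell as follows.
\end{itemize}
\begin{center}
\begin{tabular}{lcc}
\hline
 & positive endpoint & negative endpoint\\ \hline
index edge, $\omega_e=+1$ & $(1,0)$ & $(-1,0)$\\
index edge, $\omega_e=-1$ & $(0,1)$ & $(0,-1)$\\
equality edge & $(\omega_e,0)$ & $(-\omega_e,0)$\\ \hline
\end{tabular}
\end{center}

This uses $3m+O(\log n)$ coordinates, which we assume is at most $d$. Any two sample points conflict. Points with the same label or in different blocks conflict in an address. Other nonadjacent points conflict in the guard, and adjacent points conflict in their common cell.

Lemma \ref{lem:cube} shows that a robust network must store essentially all the signs. Against a fixed attack it must still store the index signs, but a short hash of the equality signs suffices.

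\begin{remark}[Arbitrary classifiers]
Take $B_2=\emptyset$, $m\asymp d$ and $d\le n\le d^{O(1)}$. The points $u_e^+/2$ in the proof of Lemma \ref{lem:cube}(1) are then fixed and distinct, and a robust classifier must label them $\omega_e$. So any class that robustly fits all $n$-point samples with $\ell_\infty$ separation $2$ at radius $\frac12$ has VC dimension at least $nd\,e^{-O(\sqrt{\log d})}$. No bound on the parameters is needed here.
\end{remark}

\section{Conclusions}

For ReLU networks, about $nd$ parameters replace convexity in the minimax theorem for SR-WDRO, and fewer do not suffice. The order of play can change the required size by any polynomial factor up to $d$. For finite $q$, it accounts for the entire factor $d$ in the law of robustness.

\textbf{Limitations and future works.}
The results concern the values of the game for binary cross-entropy. They do not say what gradient methods find, and they are not bounds on test loss. The equilibria are approximate, and the thresholds are sharp only up to $d^{o(1)}$. The lower bounds on size use the bounds on coefficients and depth. For $q=\infty$ and fixed $p$, the threshold is determined here but the set of profiles is not.

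\appendix
\section{Appendix}

We use the following elementary facts freely. Absolute values, maxima of two numbers, clipping, and Boolean gates of fan-in two cost $O(1)$ size and depth. A continuous piecewise linear function of one variable with $k$ pieces costs size $O(k)$ and depth $O(1)$. An affine value $t$ is passed on as $\sigma(t)-\sigma(-t)$.

\subsection{Counting lemmas and proof of Theorem \ref{thm:price}}

\begin{lemma}\label{lem:cover}
Every $F\in\gF_P$ is $K$-Lipschitz for $\|\cdot\|_\infty$, where $\log K=O(\log^3P)$. The class $\gF_P$ has a $(1/d)$-cover $\gC_P$ in the supremum norm on $\gX$ with $\log|\gC_P|=O(P\log^3(dP))$.
\end{lemma}
\begin{proof}
The absolute values of the coefficients at a unit sum to at most $P^2$. By induction, a unit at depth $j$ is bounded by $P^{2j}$ and is $P^{2j}$-Lipschitz. Changing each nonzero coefficient by at most $\tau$, within $[-P,P]$, changes this unit by at most $j\tau P^{2j}$. We may assume that there are at most $P$ hidden units, so there are at most $(d+P+2)^{2P}$ patterns of nonzero coefficients. Round the coefficients to a grid of mesh $1/(dDP^{2D})$, where $D=(\log_2P)^2$.
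\end{proof}

\begin{lemma}\label{lem:noise}
Let $\omega_1,\dots,\omega_E$ be independent uniform signs, and let $T\subset\R^E$ be a fixed finite set. With probability at least $1-1/d$, all $t\in T$ satisfy $\frac1E\sum_e\ell(\omega_et_e)\ge\log2-\log(d|T|)/E$.
\end{lemma}
\begin{proof}
Since $e^{-\ell(t)}+e^{-\ell(-t)}=1$, the product $\prod_e2e^{-\ell(\omega_et_e)}$ has mean one. Apply Markov's inequality and a union bound.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:price}.}
The probability measures on $\gF_P$ form a weakly compact convex set, and the expected loss is bilinear and weakly continuous in each argument. By Sion's theorem \citep{sion}, some such measure $\pi$ satisfies
\[
\sup_{Q\in\gU(\gD)}\E_{F\sim\pi}\E_Q[L(F,z)]=N(P).
\]
Jensen's inequality gives $V\le\gL(\E_\pi F)\le N(P)$. The zero network gives $S(P)\le\log2$.

Let $F^c$ be $F$ clipped to $[-M,M]$, where $M=\log(1/\eta)$. Clipping raises the loss at any point by at most $\ell(M)\le\eta$. Take an $(\eta/K)$-net of $\gX$ in $\|\cdot\|_\infty$ with at most $(3K/\eta)^d$ points. Draw $k=O(M^2\eta^{-2}d\log(K/\eta))$ independent networks from $\pi$. By Hoeffding's inequality, with positive probability the average $G$ of their clipped versions is within $\eta$ of $\E_\pi F^c$ on the net, and hence within $3\eta$ on $\gX$. Then $L(G,z)\le\E_\pi L(F,z)+4\eta$ for all $z$, so $\gL(G)\le N(P)+4\eta$. The network $G$ has size $O(kP)$, and the depth has increased by $O(1)$. Rescale $\eta$. \qed

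\subsection{Proof of Theorem \ref{thm:exist}}

\begin{lemma}[Distances]\label{lem:dist}
Let $x_1,\dots,x_n$ lie in the unit ball of $\ell_q^k$, where $3\le k\le n$. Let $\delta\in(0,\frac12]$ and $\Gamma=(\delta^{-1}\log n)^{C}$, with $C=C(q)$. For $\xi$ in the same ball, consider the requirement
\begin{equation}\label{eq:dist}
\|\xi-x_i\|\le r_i(\xi)\le\|\xi-x_i\|+\delta\qquad\text{for all }i.
\end{equation}
\begin{enumerate}[(a)]
\item A network of size $nk\Gamma$ has outputs $r_1,\dots,r_n$ that satisfy (\ref{eq:dist}) for all $\xi$.
\item If $q<\infty$, a random network of size $n\Gamma$ satisfies (\ref{eq:dist}) with probability at least $1-\delta$ for each $\xi$.
\end{enumerate}
These networks have depth $O(\log k)$ and coefficients bounded by $k\Gamma$.
\end{lemma}
\begin{proof}
For $q=\infty$, compute each distance exactly by a tree of maxima. Now let $q<\infty$, with implied constants depending on $q$. Put $\beta=c\delta^q$ for a small $c>0$. It suffices to estimate each $\|\xi-x_i\|^q$ within $O(\beta)$. We then apply a piecewise linear interpolant of $t^{1/q}$ with mesh $\beta$ and add $\delta/2$.

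(a) Interpolate $|t|^q$ on $[-2,2]$ at $0$ and at the points $\pm(\beta/k)(1+\beta)^j$, $j\ge0$. The interpolant has $O(\beta^{-1}\log(k/\beta))$ pieces and lies between $|t|^q$ and $(1+\beta)^q|t|^q+\beta/k$. Sum it over the coordinates of $\xi-x_i$.

(b) Estimate $\|\xi\|^q$ once, as in (a). Fix $i$, and obtain $x$ from $x_i$ by setting to zero the entries of absolute value below $\beta/k$. This changes distances by at most $\beta$. With $\varphi(t)=|t-1|^q-|t|^q$, we have
\begin{equation}\label{eq:sample}
\|\xi-x\|^q=\|\xi\|^q+\sum_{w:\,x_w\ne0}|x_w|^q\,\varphi(\xi_w/x_w).
\end{equation}
Let $\tilde\varphi$ be continuous and piecewise linear, within $\beta$ of $\varphi$ on $[-1/\beta,1/\beta]$, and constant on each side of this interval. Its number of pieces, slopes and values can be taken to be $\beta^{-O(1)}$. Since $|\varphi(t)|\le q(1+|t|)^{q-1}$,
\[
|\varphi(t)-\tilde\varphi(t)|=O\big(\beta(1+|t|^q)\big)\qquad\text{for all }t\in\R.
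\]
Replacing $\varphi$ by $\tilde\varphi$ therefore changes (\ref{eq:sample}) by $O(\beta(\|x\|^q+\|\xi\|^q))=O(\beta)$.

The modified sum is the mean of a variable that equals $\tilde\varphi(\xi_w/x_w)$ with probability $|x_w|^q$ for each $w$, and $0$ with the remaining probability. The law of $w$ does not depend on $\xi$, so the draws can be built into the network. By Hoeffding's inequality, $\beta^{-O(1)}\log(n/\delta)$ draws give accuracy $\beta$ with probability at least $1-\delta/n$. Take a union bound over $i$.
\end{proof}

The next lemma says that the robust loss is controlled by the worst margins on balls around the data.

\begin{lemma}[Comparison]\label{lem:compare}
Let $F$ be Borel with $M=\sup|F|<\infty$, and put $g_i(r)=\inf\{y_iF(\xi):\xi\in\gX,\ \|\xi-x_i\|\le r\}$. Let $\psi:\gZ\to[0,\ell(-M)]$ be Borel and satisfy
\[
\psi(\xi,y_i)\le\ell\big(g_i(\|\xi-x_i\|+2\delta)\big)\qquad\text{for all $i$ and $\xi$}.
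\]
Then $\E_Q\psi\le(1+3\delta/\varepsilon)^p\,\gL(F)$ for every $Q\in\gU(\gD_n)$.
\end{lemma}
\begin{proof}
Fix $\tau>0$. For each $(i,\xi)$, round $\|\xi-x_i\|+2\delta$ up to a multiple of $\delta$, and choose a near minimizer $\xi^*$ of $y_iF$ in the ball of that radius around $x_i$. Only finitely many choices are needed, so this defines a Borel map with
\[
\|\xi^*-x_i\|\le\|\xi-x_i\|+3\delta,\qquad L(F,(\xi^*,y_i))\ge\psi(\xi,y_i)-\tau.
\]
Let $Q'$ witness $Q\in\gU(\gD_n)$. An optimal coupling gives a uniform index $I$ and a point $(\xi,y_I)\sim Q'$ with $\E\|\xi-x_I\|^p\le\varepsilon^p$.

Define a Markov kernel $\mathsf K$ on $\gZ$ as follows. Given $(\xi,y)$, draw $I$ from its conditional law and output $(\xi^*,y)$. On the $Q'$-null set where this law is not supported on indices with label $y$, output instead a fixed point with loss at least $\ell(-M)-\tau$. From every input $z$, the expected loss of the output is at least $\psi(z)-\tau$.

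Minkowski's inequality and data processing give $\Wass_p(\gD_n,Q'\mathsf K)\le\varepsilon+3\delta$ and $\KL(Q'\mathsf K,Q\mathsf K)\le\gamma$. Let $\theta=(1+3\delta/\varepsilon)^{-p}$. By joint convexity, $\theta\,Q\mathsf K+(1-\theta)\gD_n\in\gU(\gD_n)$. The loss is nonnegative, so $\theta(\E_Q\psi-\tau)\le\gL(F)$. Let $\tau\to0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:exist}.}
By clipping a near minimizer, choose $F$ with $\gL(F)\le V+2\eta$ and $M=\sup|F|\le\log(1/\eta)$. Put $\delta=\eta^2\varepsilon/p$.

We first approximate the nonincreasing functions $g_i$. For each integer $j\ge1$ with $-M+j\eta\le g_i(0)$, let $\rho_j=\sup\{r\in[0,4]:g_i(r)\ge-M+j\eta\}$. Take the linear ramp that equals $1$ for $r\le\rho_j-\delta$ and $0$ for $r\ge\rho_j$. Let $\tilde g_i$ be $-M$ plus $\eta$ times the sum of these ramps. It has $O(1+M/\eta)$ pieces, takes values in $[-M,M]$, and satisfies
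\[
g_i(r+\delta)-\eta\le\tilde g_i(r)\le g_i(r)\qquad(0\le r\le3).
\]
With $r_i$ from Lemma \ref{lem:dist}, define
\[
G(\xi)=\max_{i:\,y_i=1}\tilde g_i(r_i(\xi)),
\]
where an empty maximum is $-M$. Suppose that (\ref{eq:dist}) holds at $\xi$. For positive $i$, we have $G(\xi)\ge g_i(\|\xi-x_i\|+2\delta)-\eta$. We also have $\tilde g_i(r_i(\xi))\le g_i(\|\xi-x_i\|)\le F(\xi)$ for each such $i$, so $G(\xi)\le F(\xi)$. For negative $i$, it follows that $-G(\xi)\ge-F(\xi)\ge g_i(\|\xi-x_i\|)$.

Failure of (\ref{eq:dist}) contributes at most $\delta\,\ell(-M)\le\eta$ to the expected loss. Thus $\psi(z)=(\E_GL(G,z)-2\eta)_+$ satisfies Lemma \ref{lem:compare}, and
\[
\sup_{Q\in\gU(\gD_n)}\E_G\E_Q[L(G,z)]\le e^{3\eta^2}(V+2\eta)+2\eta\le V+O(\eta).
\]
With Lemma \ref{lem:dist}(a), $G$ is deterministic and belongs to $\gF_{nd\Lambda}$, so this bounds $S$. With Lemma \ref{lem:dist}(b), $G$ is a random element of $\gF_{n\Lambda}$, so this bounds $N$. In both cases the depth is $O(\log n)$. Rescale $\eta$. \qed

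\subsection{The two families of hard samples}

Here $d\le n\le d^{O(1)}$, and constants may depend on $q$ and on fixed exponents. Put
\[
(\varepsilon,R)=(1/\log d,\ 1/8)\quad\text{if }q<\infty,\qquad(\varepsilon,R)=(1/2,\ 2/3)\quad\text{if }q=\infty.
\]
An \emph{attack} moves each sample point, possibly at random, by at most $\varepsilon$. It \emph{defeats} $F$ if the resulting average loss is at least $\log2-o(1)$, where the $o(1)$ is uniform in $F$.

For $q<\infty$, a point is \emph{foreign} to a sample if it vanishes on all coordinates used by the sample. For $q=\infty$, a point of $\{-1,0,1\}^d$ is foreign if it conflicts with every sample point. A \emph{recognizer} is a possibly random network $H$ with values in $[-1,1]$ such that, for each $\xi$, the following holds with probability $1-o(1)$, uniformly in $\xi$:
\[
H(\xi)=\begin{cases}y&\text{if $\xi$ is within $R$ of a sample point with label $y$},\\0&\text{if $\xi$ is within $R$ of a foreign point}.\end{cases}
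\]
All recognizers below have depth $O(\log d)$ and coefficients at most $d^{1+o(1)}$.

\begin{lemma}[Finite $q$]\label{lem:random}
Let $q<\infty$ and $d^{\Omega(1)}\le k\le d$. Draw $n$ independent uniform points of $\{\pm k^{-1/q}\}^k$, placed in any $k$ coordinates, with independent uniform labels. With probability $1-o(1)$:
\begin{enumerate}[(1)]
\item the identity attack defeats all of $\gF_P$ for $P=n/\log^Cd$;
\item each member of $\gF_P$ is defeated by some attack for $P=nk/\log^Cd$;
\item there are a random recognizer of size $n\log^Cd$ and a deterministic one of size $nk\log^Cd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\ell$ is $1$-Lipschitz, it suffices to prove (1) and (2) for $\gC_P$. Part (1) follows from Lemmas \ref{lem:cover} and \ref{lem:noise}, conditionally on the inputs.

(2) Fix $F$, and let $\mu$ be its median on the cube. Call $(x,y)$ \emph{safe} if $yF(\xi)>y\mu$ for all cube points $\xi$ within $\varepsilon$ of $x$. We use concentration on the cube: the Hamming distance to a set of measure at least $\frac12$ exceeds $t$ with probability at most $2e^{-t^2/(2k)}$. Changing at most $t=(\varepsilon/2)^qk$ signs moves a point by at most $\varepsilon$. So each sample point is safe with probability at most $\rho=2\exp(-(\varepsilon/2)^{2q}k/2)$, independently of the others.

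The probability of at least $n/\log d$ safe points is at most $2^n\rho^{\,n/\log d}$. For large $C$ this is $o(1/|\gC_P|)$. Hence, with probability $1-o(1)$, every $F\in\gC_P$ has at least $(\frac12-o(1))n$ unsafe points of each label. Attacking them gives average loss at least
\[
(\tfrac12-o(1))\big(\ell(\mu)+\ell(-\mu)\big)\ge\log2-o(1).
\]

(3) With probability $1-o(1)$, any two inputs differ in at least $k/4$ coordinates, so their distance is at least $\frac12$. Apply Lemma \ref{lem:dist} with $\delta=1/\log d$ to the projection of $\xi$ on the $k$ coordinates. A foreign point projects to $0$, which has distance $1$ from all inputs. Let $\chi$ be the ramp that equals $1$ below $\frac14$ and $0$ above $\frac38$. Clip $\sum_iy_i\chi(r_i)$ to $[-1,1]$.
\end{proof}

For $\theta\in(0,1)$, say that $\xi$ \emph{$\theta$-matches} $x\in\{-1,0,1\}^d$ if $x_w\xi_w>\theta$ whenever $x_w\ne0$.

\begin{lemma}[$q=\infty$]\label{lem:cube}
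Take the sample of Section \ref{sec:cube}, with $\Delta_1\ge1$ and $\Delta_2\ge d^{\Omega(1)}$. With probability $1-o(1)$:
\begin{enumerate}[(1)]
\item one attack defeats all of $\gF_P$ for $P=n\Delta_1/\log^Cd$;
\item each member of $\gF_P$ is defeated by some attack for $P=n\Delta_2/\log^Cd$;
\item there are a random recognizer of size $n\Delta_1\log^Cd$ and a deterministic one of size $O(nm)$;
\item if $\theta$ has a bounded density and $\kappa\in\{\pm1\}$, a random network of size $n\Delta_1\log^Cd$ decides whether $\xi$ $\theta$-matches a sample point with label $\kappa$, with error probability $O(1/d)$ for each $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Again we work with $\gC_P$ in (1) and (2).

(1) Condition on the equality signs. For an index edge $e$, define $u_e^+,u_e^-\in\{\pm1\}^d$ as follows. Both agree with the nonzero entries of the two endpoints in the addresses, the guard and the equality cells. Both equal $(1,1)$ in the other index cells of the positive endpoint, and $(-1,-1)$ in the other index cells of the negative endpoint. In the cell of $e$, put $(1,-1)$ in $u_e^+$ and $(-1,1)$ in $u_e^-$. Set all remaining entries to $1$. By (\ref{eq:induced}) these prescriptions are consistent, and they do not depend on the index signs.

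If $\omega_e=1$, then $u_e^+$ completes the positive endpoint and $u_e^-$ completes the negative one. If $\omega_e=-1$, their roles are exchanged. The attack lets each point choose a uniform incident index edge and move to one half of the corresponding completion. The graph is regular, so the average loss is the mean over index edges of
\[
\tfrac12\Big[\ell\big(\omega_eF(u_e^+/2)\big)+\ell\big(-\omega_eF(u_e^-/2)\big)\Big]\ \ge\ \ell(\omega_et_e),\qquad t_e=\tfrac12\big[F(u_e^+/2)-F(u_e^-/2)\big].
\]
Apply Lemma \ref{lem:noise} to the $n\Delta_1/2$ index signs.

(2) Fix $F$. For a positive point $x$, let $f(x)$ be the minimum of $F(u/2)$ over its completions $u$. For a negative point $x'$, let $f(x')$ be the maximum. An equality edge with endpoints $x,x'$ is \emph{won} if $f(x)>f(x')$.

We claim that $F$ can win $e$ for at most one value of $\omega_e$, whatever the other signs are. Suppose that it wins $e$ under two assignments with opposite values of $\omega_e$. Denote the endpoints by $x_1,x_1'$ and $x_2,x_2'$. The points $x_1$ and $x_2'$ agree in the cell of $e$, so by (\ref{eq:induced}) they do not conflict. The same holds for $x_2$ and $x_1'$. Using common completions, we obtain the contradiction
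\[
f(x_1)\le f(x_2')<f(x_2)\le f(x_1')<f(x_1).
\]

The values of $f$ rank the $n$ vertices of the graph, possibly with ties. There are at most $n^n$ rankings, and each determines a set $W$ of won edges. By the claim, a given $F$ induces a given ranking with probability at most $2^{-|W|}$. A union bound shows that, with probability at least $1-1/d$, every $F\in\gC_P$ wins at most
\[
\log_2\big(d\,|\gC_P|\,n^n\big)=o(n\Delta_2)
\]
edges. Every other equality edge has $\ell(f(x))+\ell(-f(x'))\ge2\log2$. Move each point to the vector $u/2$ attaining $f$, and average over the regular graph of equality edges.

(4) First compute the bits $\mathbf 1\{\xi_w>\theta\}$ and $\mathbf 1\{\xi_w<-\theta\}$ by ramps of width $d^{-2}$. Two layers with coefficients at most $d$ give the required slope. For fixed $\xi$, all bits are exact with probability $1-O(1/d)$. The rest of the network simulates a Boolean circuit.

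The circuit checks the tag and reads the block address and the address for label $\kappa$. It rejects if one of these entries lies in $[-\theta,\theta]$. Otherwise they identify the only point with label $\kappa$ that can be matched. A cyclic shift by this address, using $O(m\log m)$ gates, brings that point's guard entries and cells to fixed positions.

Choose $\lceil\log_2d\rceil$ independent uniform subsets of $B_2$. For each sample point, store its $\Delta_1$ index signs and the products of its equality signs over these subsets. A decoder followed by OR trees retrieves this record with $O(n(\Delta_1+\log n))$ gates.

The circuit checks the guard and the index cells directly. It then checks that the first entry of each equality cell lies outside $[-\theta,\theta]$, and that the products of their signs agree with the record. A match is always accepted, and a non-match is accepted with probability at most $1/d$. The depth is $O(\log d)$.

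(3) Take $\theta$ uniform on $[\frac18,\frac14]$. If $\|\xi-x\|_\infty\le\frac23$, then $\xi$ matches $x$ and matches no point that conflicts with $x$. The clipped difference of the two networks in (4) is therefore a random recognizer. For a deterministic one, clip
\[
\sum_{(x,y)}y\,\sigma\Big(1-\sum_{w:\,x_w\ne0}\sigma(-3x_w\xi_w)\Big).
\]
The term for $(x,y)$ equals $y$ within distance $\frac23$ of $x$. It vanishes within distance $\frac23$ of any point that conflicts with $x$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:profile} and Corollary \ref{cor:scale}}

We first compute the value when a fraction $u\in[0,1]$ of the data cannot be learned. Let $A(u)$ be the set of probability vectors $\mu=(\mu_0,\mu_+,\mu_-)$ with $\KL((u,1-u,0),\mu)\le\gamma$. Put
\[
\Phi(\mu,\lambda)=\mu_0\log2+\mu_+\ell(\lambda)+\mu_-\ell(-\lambda).
\]
Sion's theorem gives
\begin{equation}\label{eq:v}
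v(u):=\max_{\mu\in A(u)}\inf_{\lambda\in\R}\Phi(\mu,\lambda)=\inf_{\lambda\ge0}\max_{\mu\in A(u)}\Phi(\mu,\lambda).
\end{equation}
Negative $\lambda$ can be omitted on the right, since they give at least $\log2$, the value at $\lambda=0$.

The graph of $A$ is compact and convex, and $\inf_\lambda\Phi$ is concave and upper semicontinuous. Hence $v$ is concave and upper semicontinuous, and therefore continuous on $[0,1]$. We have $v(0)=v_\gamma$ and $v(1)=\log2=\max v$, so $v$ is nondecreasing.

Say that a sequence of samples has \emph{type} $(a,b)$ if it has the following three properties. For each $\alpha<a$, one attack defeats all of $\gF_{d^\alpha}$. For each $\alpha<b$, each member of $\gF_{d^\alpha}$ is defeated by some attack. There are a random recognizer of size $d^{a+o(1)}$ and a deterministic one of size $d^{b+o(1)}$. We assign type $(\infty,\infty)$ to a single input that carries both labels, on which every model has loss at least $\log2$.

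\begin{lemma}[Mixtures]\label{lem:mix}
Mix, with equal weights, a fixed number $J$ of mutually foreign samples of the above kinds, with types $(a_j,b_j)$. Suppose that $(\varepsilon/R)^p\to0$. For every $\alpha>1$ different from all $a_j$ and $b_j$,
\[
N(d^\alpha)\to v\big(\#\{j:a_j>\alpha\}/J\big),\qquad S(d^\alpha)\to v\big(\#\{j:b_j>\alpha\}/J\big).
\]
\end{lemma}
\begin{proof}
Call component $j$ \emph{hard} if $a_j>\alpha$ when considering $N$, and if $b_j>\alpha$ when considering $S$. Let $u$ be the total mass of the hard components.

\emph{Upper bound.} Let $H$ be the clipped sum of the recognizers of the other components. Use random recognizers for $N$ and deterministic ones for $S$. For fixed $\lambda\ge0$ and large $d$, we have $\lambda H\in\gF_{d^\alpha}$.

Let $\gZ_0$ be the set of labeled points within $R$ of a hard sample point with the same label. Define $\gZ_+$ in the same way for the other components, and let $\gZ_-$ be the rest of $\gZ$. These three sets are disjoint. On them, the expected loss of $\lambda H$ is at most $\log2+o(1)$, $\ell(\lambda)+o(1)$ and $\ell(-\lambda)$, respectively.

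By Markov's inequality, any transported distribution $Q'$ gives these sets masses $(u,1-u,0)+o(1)$. By data processing and lower semicontinuity of $\KL$, every limit point of their masses under admissible $Q$ lies in $A(u)$. So the upper limit of the value is at most $\max_{A(u)}\Phi(\cdot,\lambda)$. Now use (\ref{eq:v}).

\emph{Lower bound.} For $u=0$, use $N\ge v_\gamma$. Otherwise let $Q_0$ be the normalized mixture of the hard components after the defeating attacks. For $N$ it does not depend on the network, and for $S$ it may. If $u=1$, play $Q_0$.

If $0<u<1$, let $Q_+$ be the normalized mixture of the other components, and obtain $Q_-$ by flipping its labels. Let $\mu$ attain the first maximum in (\ref{eq:v}), and put
\[
Q'=uQ_0+(1-u)Q_+,\qquad Q=\mu_0Q_0+\mu_+Q_++\mu_-Q_-.
\]
Then $\Wass_p(\gD_n,Q')\le\varepsilon$, and $\KL(Q',Q)\le\gamma$ by data processing. The distributions $Q_+$ and $Q_-$ have the same inputs. So the loss under $Q$ is at least $\inf_\lambda\Phi(\mu,\lambda)-o(1)=v(u)-o(1)$.
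\end{proof}

\paragraph{Proof of Theorem \ref{thm:profile}.}
\emph{Necessity.} Condition i) is part of Theorem \ref{thm:price}. With $\eta=1/\log d$, that theorem also gives $S(d^{\alpha'})\le N(d^\alpha)+o(1)$ for $\alpha'>\alpha+1$. Passing to the limit at continuity points and using right-continuity gives ii).

By repeating the sample we may assume that $n\ge d$. Theorem \ref{thm:exist} gives $S(d^\alpha)-V\to0$ for $\alpha>\nu+1$. When $q<\infty$, it also gives $N(d^\alpha)-V\to0$ for $\alpha>\nu$. Since $V$ does not depend on $\alpha$, condition iii) follows.

\emph{Sufficiency.} Let $\Omega$ be the set of pairs with $1<a<b<a+1$ that also satisfy $a<\nu$ if $q<\infty$, and $b<\nu+1$ if $q=\infty$. Every $(a,b)\in\Omega$ is a type:
\begin{itemize}
\item For $q<\infty$, use Lemma \ref{lem:random} with $n=d^{a+o(1)}$ and $k=\lceil d^{b-a}\rceil$.
\item For $q=\infty$, choose $c$ with $\max(1,b-1)<c<\min(a,\nu)$. Use Lemma \ref{lem:cube} with $n=d^{c+o(1)}$, $\Delta_1=\lceil d^{a-c}\rceil$ and $\Delta_2=\lceil d^{b-c}\rceil$. Behrend's theorem allows $m=\Delta_2^{1+o(1)}$.
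\end{itemize}
Each sample uses $o(d)$ coordinates and $o(d^\nu)$ points, and we take its size to be a power of two. Any fixed number of samples can be made mutually foreign, by disjoint coordinates if $q<\infty$ and by distinct tags if $q=\infty$. For type $(\infty,\infty)$ the input is a new coordinate vector or a new tag. Repeating points gives the components equal weights, with at most $d^\nu$ points in total for large $d$. The values of $p$ and $\varepsilon$ in the theorem satisfy $(\varepsilon/R)^p\to0$.

Let $v^{-1}(y)=\min\{u:v(u)=y\}$, and put $u_\ps=v^{-1}\circ\ps$ and $u_\pn=v^{-1}\circ\pn$. For $1\le j\le J$, define
\[
a_j=\inf\{\alpha>1:u_\pn(\alpha)<j/J\},\qquad b_j=\inf\{\alpha>1:u_\ps(\alpha)<j/J\}.
\]
Conditions i) and ii) give $1\le a_j\le b_j\le a_j+1$. By iii), each pair is either $(\infty,\infty)$ or lies in the closure of $\Omega$. Move each finite pair by less than $1/J$ into $\Omega$, and mix samples of these types.

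For $\alpha>1+2/J$, the fraction of the perturbed $a_j$ that exceed $\alpha$ lies between $u_\pn(\alpha+2/J)-1/J$ and $u_\pn(\alpha-2/J)$. The analogous statement holds for $b_j$ and $u_\ps$. By Lemma \ref{lem:mix} and uniform continuity of $v$, the resulting profiles converge to $(\ps,\pn)$ at continuity points as $J\to\infty$. For uniformly bounded monotone functions, this mode of convergence is equivalent to convergence in $L^1(e^{-\alpha}\mathrm d\alpha)$. Letting $J$ grow sufficiently slowly with $d$ therefore gives one sequence of games with profile $(\ps,\pn)$. \qed

\paragraph{Proof of Corollary \ref{cor:scale}.}
Put $P_1=d^{\alpha_0}$. By Theorem \ref{thm:price}, there are sizes $P_{j+1}=d^{1+o(1)}P_j$ with $S(P_{j+1})\le N(P_j)+o(1)$. Hence
\[
\sum_{j=1}^J\big(S(P_j)-N(P_j)\big)\le S(P_1)-S(P_{J+1})+o(1)\le\log2-v_\gamma+o(1),
\]
and one of the $J$ terms is at most $\eta+o(1)$.

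For the converse, apply Theorem \ref{thm:profile} with $\nu=\alpha_0+J$ and
\[
\ps(\alpha)=\log2-\eta\min\{(\alpha-\alpha_0)_+,J\},\qquad\pn(\alpha)=\ps(\alpha+1).
\]
The difference equals $\eta$ on $[\alpha_0,\alpha_0+J-1]$. The convergence is locally uniform because the functions are monotone and the limits are continuous. \qed

\subsection{Proofs of Theorem \ref{thm:gap} and Proposition \ref{prop:dense}}

\paragraph{Proof of Theorem \ref{thm:gap}.}
(a) By Lemma \ref{lem:random} with $k=d$, the sample has type $(\nu,\nu+1)$. Apply Lemma \ref{lem:mix} with $J=1$.

(b) Use Lemma \ref{lem:cube} with $m\in[d/8,d/4]$, $\Delta_1=1$ and $\Delta_2=d^{1-o(1)}$. Part (2) gives $S(d^\alpha)\to\log2$.

To bound $N$, draw a uniform sign $\kappa$ and an independent $r\in(0,1)$ with $\mathbb P(r\le t)=t^p$. Put $\theta=1-r$. Predict $\kappa$ if $\xi$ $\theta$-matches a sample point with label $\kappa$, and predict $-\kappa$ otherwise. By part (4), a random network $H$ of size $d^{\nu+o(1)}$, clipped to $[-1,1]$, computes this prediction with probability $1-o(1)$ at each $\xi$.

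Let $(x,y)$ be a sample point and $t=\|\xi-x\|_\infty\in[0,2]$. If $\kappa=y$, the prediction differs from $y$ only when $r\le t$. If $\kappa=-y$, it differs from $y$ only when $\xi$ matches a point that conflicts with $x$, which requires $t>2-r$. For $t\le1$, the error probability is thus at most $t^p/2$. For $t\in[1,2]$, it is at most $1-(2-t)^p/2$, which is again at most $t^p/2$ by convexity.

Let $\mathrm{err}(\xi,y)=\mathbb P(H(\xi)\ne y)$. Since $\varepsilon=\frac12$, every transported distribution $Q'$ satisfies $\E_{Q'}\mathrm{err}\le2^{-p-1}+o(1)$. Data processing gives $\kl(\E_{Q'}\mathrm{err},\E_Q\mathrm{err})\le\gamma$. Hence $\E_Q\mathrm{err}\le\bar e+o(1)$, uniformly over $Q\in\gU(\gD_n)$. For $\lambda=\log((1-\bar e)/\bar e)$, the expected loss of $\lambda H$ is at most
\[
(1-\bar e)\,\ell(\lambda)+\bar e\,\ell(-\lambda)+o(1)=h(\bar e)+o(1).
\]
This proves the bound on $N(d^\alpha)$. \qed

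\paragraph{Proof of Proposition \ref{prop:dense}.}
The class contains the zero network and is contained in $\gF_{O(d^\alpha)}$. Its Stackelberg value therefore tends to $\log2$, and its Nash value is at least $v_\gamma$. For the upper bound on the Nash value, we add random signs to a grouping construction from \citep{bln}.

Split each label class into $O(n\log^3d/d)$ groups of size at most $d/\log^3d$, without looking at the inputs. With probability $1-o(1)$, distinct inputs have inner products $O(\sqrt{\log d/d})$, and the matrix of inputs of each group has operator norm $O(1)$. The latter follows because a matrix of independent signs with $g\le d$ rows and $d$ columns has norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$ \citep[Theorem 4.4.5]{vershynin}.

Draw independent uniform signs $\zeta_j$, and put $w_G=\sum_{j\in G}\zeta_jx_j$ for each group $G$. Let $R=\log^{-2/3}d$. If $\|\xi-x_i\|_2\le R$, then every group satisfies
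\[
\sum_{j\in G\setminus\{i\}}\langle x_j,\xi\rangle^2=O(\log^{-2}d+R^2)=O(\log^{-4/3}d).
\]
Apply Hoeffding's inequality and a union bound over the groups. With probability $1-o(1)$, the group containing $i$ has $|\langle w_G,\xi\rangle|\ge\frac12$, and all other groups have $|\langle w_G,\xi\rangle|\le\frac14$.

Four ReLU units compute a function $\chi$ that vanishes on $[-\frac14,\frac14]$ and equals $1$ outside $(-\frac12,\frac12)$. Let $y_G$ be the label of $G$. On the above event, $\sum_Gy_G\,\chi(\langle w_G,\xi\rangle)=y_i$. This network has width $d^{\nu-1+o(1)}$. Multiply it by $\lambda$ and clip it to $[-\lambda,\lambda]$. Since $\varepsilon/R\to0$, the upper bound in the proof of Lemma \ref{lem:mix} applies with $u=0$ and gives $v_\gamma$. \qed

\end{document}
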